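\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathcal Y}
\newcommand{\D}{\mathcal D}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\eps}{\varepsilon}
\newcommand{\seeapp}[1]{\noindent\textit{Proof.} See \ref{#1}.\medskip}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\large Pairwise Differencing Distribution Regression over a Continuum of Thresholds:\\
Uniform Inference under Sharp Sparsity Conditions}\\[1ex]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{center}\textbf{Abstract}\end{center}
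\noindent
I study the pairwise differencing estimator of distribution regression in directed networks with two-way fixed effects. Szini (2026) obtains its joint distribution at finitely many thresholds, assuming a nondegenerate score covariance and $np_n\to\infty$, where $p_n$ is the expected fraction of informative quadruples. I prove finite-sample Gaussian and bootstrap approximations for the whole studentized coefficient path. The set of thresholds is arbitrary, and neither smoothness nor nondegeneracy across thresholds is needed. With bounded covariates and coefficients and a rank condition, sup-$t$ bands are valid for unrestricted fixed effects once $n^{6/5}p_n$ outgrows a power of $\log n$. The exponent $6/5$ is optimal. When the fixed effects have bounded dispersion, and in a larger class of designs, the bands are valid as soon as the expected number of observations in each tail diverges, however slowly. This condition is also necessary. The earlier theorem follows as a special case, and I show that its assumptions can hold only at dense thresholds.

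\section{Introduction}

Distribution regression describes how the effect of a covariate changes along the distribution of an outcome, by fitting a binary choice model at each threshold. In network data, such as bilateral trade flows, each of these models has sender and receiver fixed effects. The thresholds of greatest interest often lie in the tails, where the binarized network has few links and the fixed effects cannot be estimated.

Szini (2026) removes the fixed effects with the conditional likelihood of Charbonneau (2017) and Jochmans (2018), which compares links within quadruples of nodes. The main result of that paper, its Theorem 3, is a joint Gaussian approximation for the estimators at a fixed number of thresholds. It requires $np_{n,y}\to\infty$, where $n$ is the number of nodes and $p_{n,y}$ is the expected fraction of informative quadruples at threshold $y$. In the tails, this asks for many more than $n^{3/2}$ observations beyond the threshold. The theorem also requires the joint score covariance to be nondegenerate at the scale $n^6p_{n,y}$, which excludes nearby thresholds. The extension to a continuum of thresholds is left open there.

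This paper makes three contributions. First, I approximate the law of the studentized estimator over an arbitrary set of thresholds, and I show that a multiplier bootstrap delivers sup-$t$ bands with the stated coverage (Theorem \ref{thm}). The error is bounded in terms of an effective sample size at each threshold. The outcome may be discrete, continuous or mixed, the coefficients and fixed effects need not be continuous in the threshold, and the correlation across thresholds is unrestricted.

Second, I determine how sparse the network may be. With unrestricted fixed effects, the condition $np_{n,y}\to\infty$ can be replaced by $n^{6/5}p_{n,y}\to\infty$, with a logarithmic factor for a continuum. At $p_{n,y}\asymp n^{-6/5}$, even the pointwise $t$-test can fail. In the usual tail designs much less is needed: the bands are valid over all thresholds with at least $k_n$ expected observations on each side, for any $k_n\to\infty$. If $k_n$ stays bounded, the estimator need not exist.

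Third, I show that the assumptions of Szini's Theorem 3 force $p_{n,y}$ to stay bounded away from zero, because $n^6p_{n,y}$ overstates the score variance whenever $p_{n,y}\to0$. That theorem is the dense, finite-dimensional case of the results below. These results therefore supply a justification for its procedure in the sparse networks for which it was designed.

The closest result for a continuum is the functional central limit theorem of Chernozhukov, Fern\'andez-Val and Weidner (2024), who also use a multiplier bootstrap. It concerns bias-corrected fixed effects estimators, and assumes bounded fixed effects and, on an interval of thresholds, a conditional density bounded above and below. For a single binary network, Graham (2017) and Muris and Pakel (2025) obtain convergence at the square root of the number of links. The latter also observe that, with node effects and link probabilities of a common order, informative configurations accumulate as the square of the number of links. Muris, Pakel and Zhang (2025) prove consistency for ordered outcomes under conditions of the form $np_n\to\infty$. Resende et al.\ (2025) and Chen and Wu (2026) give sparse-network limit theory for related estimators. These five papers concern finite-dimensional parameters.

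The proofs borrow several ideas. The bound on polynomials in the link indicators is in the spirit of Kim and Vu (2000), and uses the moment counting of Janson, Oleszkiewicz and Ruci\'nski (2004). The logistic objective is handled as in Bach (2010). The Gaussian comparison adapts the smoothing and interpolation arguments of Chernozhukov, Chetverikov and Kato (2015, 2017a). To remove all factors of $\log n$, I give each threshold its own complexity penalty, as D\"umbgen and Spokoiny (2001) do for scales in multiscale testing.

\medskip
\noindent\textbf{Plan of the paper.} Section \ref{s:model} defines the model and the estimator. Section \ref{s:joint} states the uniform approximation and recovers the finite-dimensional theorem. Section \ref{s:sparse} gives the sparsity conditions and shows that they are sharp. Section \ref{s:concl} concludes. All proofs are in the appendices.

\section{Model and Estimation}\label{s:model}

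\subsection{The Distribution Regression Model}

There are $n\ge4$ nodes, and $\D$ is the set of dyads $e=(i,j)$ with $i\ne j$. Each dyad has an outcome $y_e\in\R$ and covariates $x_e\in\R^p$, with $p$ fixed. Unless stated otherwise, I condition on the covariates and the node characteristics. The set of thresholds $\Y\subset\R$ is nonrandom. It may depend on $n$, as may all parameters.

\begin{assumption}[Model]\label{a:model}
The outcomes $y_e$ are independent across dyads, and
\[
F_{ij}(y):=\Pr(y_{ij}\le y)=\Lambda(x_{ij}'\theta_y+\alpha_{i,y}+\gamma_{j,y}),\qquad y\in\Y,
\]
where $\Lambda$ is the logistic distribution function.
\end{assumption}

Write $\tilde y_{e,y}=1\{y_e\le y\}$ and $w_{e,y}=F_e(y)(1-F_e(y))$. The expected number of observations in the smaller tail is
\[
\mu_y=\min\{\Gamma(y),\,|\D|-\Gamma(y)\},\qquad \Gamma(y)=\sum_eF_e(y).
\]

\subsection{The Pairwise Differencing Estimator}

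A quadruple consists of two senders $\{i,l\}$ and two receivers $\{j,k\}$, all distinct. It has two informative configurations, which I call \emph{patterns}. The pattern $\tau$ has ones on $\tau^1=\{(i,j),(l,k)\}$ and zeros on $\tau^0=\{(i,k),(l,j)\}$, and the opposite pattern $\bar\tau$ exchanges these two sets. In expressions such as $e\in\tau$, a pattern stands for its four dyads. Let $I_{\tau,y}$ indicate that $\tau$ occurs at threshold $y$, and put
\[
\pi_{\tau,y}=\E I_{\tau,y},\qquad r_\tau=\sum_{e\in\tau^1}x_e-\sum_{e\in\tau^0}x_e,\qquad M_y=\sum_\tau\pi_{\tau,y}.
\]
The expected fraction of informative quadruples is $p_{n,y}=4M_y/\{n(n-1)(n-2)(n-3)\}$. The fixed effects cancel from the ratio
\begin{equation}\label{e:odds}
\pi_{\tau,y}/\pi_{\bar\tau,y}=\exp(r_\tau'\theta_y).
\end{equation}
The estimator $\hat\theta_y$ maximizes $\sum_\tau I_{\tau,y}\log\Lambda(r_\tau'\theta)$ over $\R^p$. I say that it exists if there is a unique maximizer. With $s_\tau(\theta)=r_\tau\Lambda(-r_\tau'\theta)$, the score, the negative Hessian and the dyad-level scores are
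\[
S_y(\theta)=\sum_\tau I_{\tau,y}s_\tau(\theta),\quad
\hat H_y(\theta)=\sum_\tau I_{\tau,y}r_\tau r_\tau'\Lambda'(r_\tau'\theta),\quad
v_{e,y}(\theta)=\sum_{\tau\ni e}I_{\tau,y}s_\tau(\theta).
\]
Let $\hat z_{e,y}=\hat H_y(\hat\theta_y)^{-1}v_{e,y}(\hat\theta_y)$. The dyad-clustered sandwich estimator is $\hat\Omega(y,y')=\sum_e\hat z_{e,y}\hat z_{e,y'}'$, and $\hat\sigma_{y,d}^2$ is the $d$th diagonal entry of $\hat\Omega(y,y)$. The studentized estimator and its bootstrap counterpart are
\[
T(y,d)=\frac{\hat\theta_{y,d}-\theta_{y,d}}{\hat\sigma_{y,d}},\qquad
\hat G(y,d)=\frac{\sum_eg_e\hat z_{e,y,d}}{\hat\sigma_{y,d}},
\]
where the $g_e$ are independent standard normal variables, independent of the data. Both are set to zero where they are undefined. Probability conditional on the data is written $\Pr^*$.

\section{Uniform Inference Across Thresholds}\label{s:joint}

\subsection{Effective Sample Size}

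Define
\begin{gather*}
H_y=\E\hat H_y(\theta_y),\qquad V_y=\sum_ew_{e,y}\psi_{e,y}\psi_{e,y}',\\
\psi_{e,y}=\E[S_y(\theta_y)\mid\tilde y_{e,y}=1]-\E[S_y(\theta_y)\mid\tilde y_{e,y}=0].
\end{gather*}
Thus $V_y$ is the variance of the projection of the score on single dyads.

\begin{assumption}[Rank]\label{a:rank}
For a constant $c_0>0$, $\lmin(H_y)\ge c_0\tr H_y>0$ for all $y\in\Y$.
\end{assumption}

The probability $\pi_{\tau,y}$ is a product of four factors, one for each dyad. For $A\subset\tau$, let $\pi_{\tau\setminus A,y}$ be this product with the factors in $A$ omitted. Put
\[
b_y=\max_{|A|\ge1}\sum_{\tau\supset A}\pi_{\tau\setminus A,y},\qquad
a_y=\max_{|A|\ge2}\sum_{\tau\supset A}\pi_{\tau\setminus A,y}.
\]
These bound the expected number of informative quadruples that one dyad, or two dyads together, can create. They satisfy $2\le a_y\le b_y\le2n^2$ and $a_y\le2n$. With $\bar r=\max_\tau|r_\tau|$, define the effective sample size $N_y$ and the error index $\delta_n$ by
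\begin{equation}\label{e:N}
N_y=\frac{\lmin(V_y)}{\bar r^2b_y^2+a_y\tr H_y},\qquad
\delta_n=\sup_{y\in\Y}\frac{\log^{20}\big(3+\min\{\mu_y,|\Y|\}\big)}{N_y}.
\end{equation}
Here $|\Y|$ may be infinite. The logarithm involves the tail count at $y$ rather than the size of the network. Section \ref{s:sparse} bounds $N_y$ from below under primitive conditions.

\subsection{Gaussian Approximation and Sup-$t$ Bands}

Let $u_{y,d}$ be the $d$th column of $H_y^{-1}$. Put $\sigma_{y,d}^2=u_{y,d}'V_yu_{y,d}$ and $\phi_e(y,d)=u_{y,d}'\psi_{e,y}/\sigma_{y,d}$. With independent Brownian bridges $B_e$, the approximating process is
\[
G(y,d)=\sum_e\phi_e(y,d)\,B_e(F_e(y)).
\]
It is centered and Gaussian, with unit variances. A \emph{band} is a set of paths of the form
\[
R=\{z:\ \underline z(y,d)\le z(y,d)\le\overline z(y,d)\text{ for all }y\in\Y,\ d\le p\},
\]
whose boundaries are $[-\infty,\infty]$-valued and right-continuous in $y$ on $\Y$.

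\begin{theorem}[Uniform approximation]\label{thm}
Let Assumptions \ref{a:model} and \ref{a:rank} hold, and let $\delta_n<\infty$. There is a constant $C$, depending only on $p$ and $c_0$, such that:
\begin{enumerate}
\item[(i)] For every band $R$, $|\Pr(T\in R)-\Pr(G\in R)|\le C\delta_n^{1/8}$.
\item[(ii)] On an event of probability at least $1-C\delta_n^{1/8}$, the estimator exists and has positive standard errors at every $y\in\Y$, and for every band $R$,
\[
|{\Pr}^*(\hat G\in R)-\Pr(G\in R)|\le C\delta_n^{1/8}.
\]
\item[(iii)] Let $\alpha\in(0,1)$, let $\mathcal I\subset\{1,\dots,p\}$ be nonempty, and let $\hat c$ be the $(1-\alpha)$ quantile of $\sup_{y\in\Y,d\in\mathcal I}|\hat G(y,d)|$ under $\Pr^*$. Then
\[
\Big|\Pr\big(|\hat\theta_{y,d}-\theta_{y,d}|\le\hat c\,\hat\sigma_{y,d}\text{ for all }y\in\Y,\ d\in\mathcal I\big)-(1-\alpha)\Big|\le C\delta_n^{1/8}.
\]
\end{enumerate}
\end{theorem}
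\seeapp{app:thm}

Part (iii) is the sup-$t$ band of Montiel Olea and Plagborg-M\o ller (2019), now over all of $\Y$. The estimates change only at observed outcomes, so the supremum is a finite maximum. The band also covers any thresholds in $\Y$ that are selected from the data, such as empirical quantiles. Rejecting constancy of $y\mapsto\theta_{y,d}$ when the band contains no horizontal line gives a test of level at most $\alpha+C\delta_n^{1/8}$. I have not optimized the exponents $20$ and $1/8$.

The proof uses monotonicity in place of smoothness. Since each $F_e$ is nondecreasing, a small increment of $\Gamma$ forces the coefficients and the weights $\phi_e$ to move little. The thresholds can then be grouped in cells so fine that each contains at most one observation. The number of cells with tail count near $k$ is polynomial in $k$, whatever $n$ is, and this makes the errors summable.

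\subsection{Finitely Many Thresholds}

For finite $\Y$, stack the estimators in $\hat\theta$ and the coefficients in $\theta$. Let $\hat P$ be the correlation matrix of $\hat\Omega$, let $P$ be that of $G$, and let $d_{\rm BL}$ be the bounded-Lipschitz distance.

\begin{corollary}[Fixed number of thresholds]\label{c:finite}
Let Assumptions \ref{a:model} and \ref{a:rank} hold, let $|\Y|$ be fixed, and let $\min_yN_y\to\infty$. Then $d_{\rm BL}(\mathcal L(T),N(0,\hat P))\to0$ in probability. If also $\liminf\lmin(P)>0$, then for every matrix $\mathsf R$ of full row rank $m$, the Wald statistic for $\mathsf R(\hat\theta-\theta)$ converges in law to $\chi^2_m$. For $m=1$, the $t$-statistic converges in law to $N(0,1)$.
\end{corollary}
\seeapp{app:finite}

These are the three conclusions of Theorem 3 in Szini (2026). In that theorem $\Y$ is a fixed finite set, the covariates are random, and sparsity is measured by $\bar p_{n,y}=\E p_{n,y}$. Besides the model, its hypotheses include the following.
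\begin{enumerate}
\item[(S1)] Quadruples with no common node are independent, and $\sup_e\E|x_e|^6\le C$.
\item[(S2)] At each threshold, $n\bar p_{n,y}\to\infty$ and $\E H_y/(n^4\bar p_{n,y})$ has a positive definite limit.
\item[(S3)] Let $\Upsilon(y,y')/16$ be $\sum_ev_{e,y}(\theta_y)v_{e,y'}(\theta_{y'})'$ with the products of quadruples that share more than one dyad deleted. The matrix with blocks $\Upsilon(y,y')/(n^6\sqrt{\bar p_{n,y}\bar p_{n,y'}})$ has smallest eigenvalue at least $c>0$ with probability approaching one.
\end{enumerate}

\begin{proposition}[Scope of the earlier theorem]\label{p:source}
Let Assumption \ref{a:model} and (S1)--(S3) hold.
\begin{enumerate}
\item[(i)] Every threshold is dense: $\liminf_n\bar p_{n,y}>0$.
\item[(ii)] With probability approaching one over the covariates, Assumption \ref{a:rank} holds with a fixed constant and $\lmin(P)$ is bounded away from zero. Moreover $N_y^{-1}=O_p(n^{-1})$. Hence Corollary \ref{c:finite} applies, also with the sandwich estimator built from $\Upsilon$.
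\end{enumerate}
\end{proposition}
\seeapp{app:finite}

\section{Sharp Sparsity Conditions}\label{s:sparse}

This section uses the following condition, which implies Assumption \ref{a:rank}. Nothing is assumed about the score covariance.

\begin{assumption}[Regular covariates]\label{a:reg}
For positive constants $c_1$ and $C_1$, and all $e\in\D$ and $y\in\Y$: $|x_e|\le C_1$, $|\theta_y|\le C_1$ and $\lmin(H_y)\ge c_1M_y$.
\end{assumption}

Call a threshold \emph{one-sided} if $\max_e\rho_e\le1-c_1$, where either $\rho_e=F_e(y)$ for all $e$, or $\rho_e=1-F_e(y)$ for all $e$. The largest expected degree at such a threshold is $D_y=\max_i\sum_{j\ne i}(\rho_{ij}+\rho_{ji})$. For a suitable $c_1$, every threshold is one-sided in the parameterization of Szini (2026, Section 3.1), where all fixed effects at a threshold have the same sign.

\begin{proposition}[Effective sample size]\label{p:N}
Let Assumptions \ref{a:model} and \ref{a:reg} hold. The constants below depend only on $p$, $c_1$ and $C_1$.
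\begin{enumerate}
\item[(i)] For arbitrary fixed effects, if $n^{6/5}p_{n,y}\ge1$, then $N_y\ge c\min\{(n^{6/5}p_{n,y})^{5/3},\,n^{1/5}\}$.
\item[(ii)] If $y$ is one-sided and $\mu_y\ge4(1+D_y)$, then
\[
N_y\ge\frac{c\,\mu_y}{1+D_y},\qquad M_y\asymp\mu_y^2,\qquad \sigma_{y,d}\asymp\mu_y^{-1/2}.
\]
\end{enumerate}
\end{proposition}
\seeapp{app:sparse}

In part (ii), the standard error has order $(n^2\sqrt{p_{n,y}})^{-1/2}$. Under sparsity this is smaller than the rate $(n^2p_{n,y})^{-1/2}$ in Szini (2026). It has the order of the information bound for the binarized data with known fixed effects, since $\sum_ew_{e,y}|x_e|^2\le C_1^2\mu_y$.

\begin{theorem}[Unrestricted fixed effects]\label{t:65}
\leavevmode
\begin{enumerate}
\item[(i)] Under Assumptions \ref{a:model} and \ref{a:reg}, $\delta_n\to0$ if $\inf_{y\in\Y}n^{6/5}p_{n,y}/\log^{12}n\to\infty$. If $|\Y|$ is bounded, $\min_yn^{6/5}p_{n,y}\to\infty$ suffices.
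\item[(ii)] For every $z>0$, there is a sequence of designs satisfying these two assumptions, with one threshold, one binary covariate and $p_{n,y}\asymp n^{-6/5}$, such that
\[
\liminf_n\Pr\big(|\hat\theta_y-\theta_y|>z\,\hat\sigma_{y,1}\big)\ge1/3.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Estimable range in the tails]\label{t:tail}
Let Assumptions \ref{a:model} and \ref{a:reg} hold. Suppose that every $y\in\Y$ is one-sided, with $D_y\le C_1\mu_y^{1-\kappa}$ for a fixed $\kappa\in(0,1)$. If $\inf_{y\in\Y}\mu_y\to\infty$, then $\delta_n\to0$. Otherwise, along a subsequence, the estimator fails to exist at some $y\in\Y$ with probability bounded away from zero.
\end{theorem}
\noindent\textit{Proofs.} See \ref{app:sparse}.\medskip

As an example, let the covariates and coefficients be bounded. Suppose that at each threshold the sender effects lie within a fixed distance of one another, and likewise the receiver effects, while their common level is unrestricted. Then every threshold is one-sided, and $D_y\le C\mu_y/n\le C\mu_y^{1/2}$. All pattern probabilities at a threshold have the same order. The rank condition therefore holds at every threshold if the average of $r_\tau r_\tau'$ has eigenvalues bounded away from zero, which can be checked from the covariates.

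In this example, Theorem \ref{t:tail} validates the bands on $\{y:\mu_y\ge k_n\}$ for any $k_n\to\infty$. In terms of the tail probability $q_{n,y}=\mu_y/|\D|$, the range $\sqrt n\,q_{n,y}\to\infty$ proposed by Szini (2026) becomes $n^2q_{n,y}\to\infty$. Near the ends of this range, almost all nodes may have no observation in the tail.

\section{Conclusion}\label{s:concl}

The pairwise differencing estimator supports simultaneous inference on the entire coefficient path, without smoothness and without restrictions on the dependence across thresholds. In regular tail designs, a diverging number of tail observations is necessary and sufficient. With unrestricted fixed effects, the boundary lies at $p_{n,y}\asymp n^{-6/5}$, up to logarithms, where a few unlikely links can dominate the score. That boundary belongs to this estimator, and I do not claim that it applies to other estimators.

\section*{References}
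{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bach, F. (2010). Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics} 4, 384--414.
\item Charbonneau, K. B. (2017). Multiple fixed effects in binary response panel data models. \emph{Econometrics Journal} 20, S1--S13.
\item Chen, H. and Z. Wu (2026). Moment restrictions for dyadic network formation models with nontransferable utility. arXiv:2609.12545.
\item Chernozhukov, V., D. Chetverikov and K. Kato (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probability Theory and Related Fields} 162, 47--70.
\item Chernozhukov, V., D. Chetverikov and K. Kato (2017a). Central limit theorems and bootstrap in high dimensions. \emph{Annals of Probability} 45, 2309--2352.
\item Chernozhukov, V., D. Chetverikov and K. Kato (2017b). Detailed proof of Nazarov's inequality. arXiv:1711.10696.
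\item Chernozhukov, V., I. Fern\'andez-Val and M. Weidner (2024). Network and panel quantile effects via distribution regression. \emph{Journal of Econometrics} 240.
\item D\"umbgen, L. and V. G. Spokoiny (2001). Multiscale testing of qualitative hypotheses. \emph{Annals of Statistics} 29, 124--152.
\item Graham, B. S. (2017). An econometric model of network formation with degree heterogeneity. \emph{Econometrica} 85, 1033--1063.
\item Janson, S., K. Oleszkiewicz and A. Ruci\'nski (2004). Upper tails for subgraph counts in random graphs. \emph{Israel Journal of Mathematics} 142, 61--92.
\item Jochmans, K. (2018). Semiparametric analysis of network formation. \emph{Journal of Business and Economic Statistics} 36, 705--713.
\item Kim, J. H. and V. H. Vu (2000). Concentration of multivariate polynomials and its applications. \emph{Combinatorica} 20, 417--434.
\item Montiel Olea, J. L. and M. Plagborg-M\o ller (2019). Simultaneous confidence bands: Theory, implementation, and an application to SVARs. \emph{Journal of Applied Econometrics} 34, 1--17.
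\item Muris, C. and C. Pakel (2025). Triadic network formation. arXiv:2509.26420.
\item Muris, C., C. Pakel and Q. Zhang (2025). Dyadic data with ordered outcome variables. arXiv:2507.16689.
\item O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\item Resende, L., G. Lecu\'e, L. Wilner and P. Chon\'e (2025). Statistical inference in large multi-way networks. arXiv:2512.02203.
\item Szini, G. M. Miyazato (2026). A pairwise differencing distribution regression approach for network models. arXiv:2608.04983.
\end{list}}

\appendix
\renewcommand{\thesection}{Appendix~\Alph{section}}
\renewcommand{\thesubsection}{\Alph{section}.\arabic{subsection}}

\section{Auxiliary Results}\label{app:aux}

In this appendix and the next, the constants $c,C$ depend only on $p$ and $c_0$. The Euclidean or Frobenius norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and the $L^q$ norm is $\|\cdot\|_q$. A stacked array has norm $|(z_e)|=(\sum_e|z_e|^2)^{1/2}$. Multiplying all covariates by a positive scalar leaves $T$, $\hat G$, $G$, $N_y$ and $c_0$ unchanged, so in these two appendices I take $\bar r=1$.

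When the threshold is fixed, I drop it from the notation, and functions of $\theta$ without an argument are evaluated at the true value. Write
\[
h=\tr H,\quad \nu=\lmin(V),\quad \xi_e=\tilde y_e-F_e,\quad X_e(y,d)=\phi_e(y,d)\xi_{e,y},\quad L(y,d)=\sum_eX_e(y,d).
\]
The processes $L$ and $G$ have the same covariance. Let $\hat X_e(y,d)=\hat z_{e,y,d}/\hat\sigma_{y,d}$, so that $\hat G=\sum_eg_e\hat X_e$.

\subsection{Expansion at a Single Threshold}

With $\xi_A=\prod_{e\in A}\xi_e$, multiplying out the four factors of $I_\tau$ gives
\begin{equation}\label{e:exp}
I_\tau=\sum_{A\subset\tau}(-1)^{|A\cap\tau^0|}\pi_{\tau\setminus A}\,\xi_A .
\end{equation}
In particular, $\psi_e=\sum_{\tau\ni e}\pm\pi_{\tau\setminus e}s_\tau$ is the coefficient of $\xi_e$ both in $S$ and in $v_e$.

\begin{lemma}\label{l:basic}
We have $\pi_\tau s_\tau+\pi_{\bar\tau}s_{\bar\tau}=0$, so that $\E S=\E v_e=0$. Moreover,
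\begin{gather*}
\sum_\tau\pi_\tau|s_\tau|^2=h,\qquad \sum_ew_e\psi_ex_e'=H,\qquad |\psi_e|\le b,\qquad \tr V\le4bh,\\
N\le\min\{\mu,\,4h/b\},\qquad |\phi_e|\le N^{-1/2}.
\end{gather*}
\end{lemma}

\begin{proof}
By \eqref{e:odds}, $\pi_\tau=(\pi_\tau+\pi_{\bar\tau})\Lambda(r_\tau'\theta)$. Hence $\pi_\tau s_\tau=(\pi_\tau+\pi_{\bar\tau})\Lambda'(r_\tau'\theta)r_\tau$, which changes sign when $\tau$ is replaced by $\bar\tau$. The identity for $h$ follows from $\Lambda(1-\Lambda)^2+(1-\Lambda)\Lambda^2=\Lambda'$.

Next, $\sum_ew_e\psi_ex_e'=\E[S\sum_e\xi_ex_e']$, and $\E[I_\tau\sum_e\xi_ex_e]=\pi_\tau(\sum_{e\in\tau^1}x_e-\sum_{e\in\tau}F_ex_e)$. A pair $\tau,\bar\tau$ therefore contributes $\pi_\tau s_\tau r_\tau'$, which is its contribution to $H$.

The bound $|\psi_e|\le b$ is immediate. By Cauchy--Schwarz, $|\psi_e|^2\le b\sum_{\tau\ni e}\pi_{\tau\setminus e}|s_\tau|^2$. Since $w_e\pi_{\tau\setminus e}\le\pi_\tau$, this gives $\tr V\le4bh$. Also $\tr V\le b^2\sum_ew_e\le b^2\mu$. The last two claims follow from $Nb^2\le\nu\le\tr V$ and $\sigma_d\ge|u_d|\sqrt\nu$.
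\end{proof}

\begin{lemma}\label{l:mom}
Let $t_e=\sum_{\tau\ni e}I_\tau|r_\tau|^2\Lambda'(r_\tau'\theta)$, and let $q\ge2$. With a universal constant $C$,
\begin{align*}
\big\|\,|S|+|\hat H-H|+|(v_e)|+|(t_e)|\,\big\|_q&\le Cq^4\sqrt{b(h+b)},\\
\Big\|\,\Big|S-\sum_e\psi_e\xi_e\Big|+|(v_e-\psi_e\xi_e)|\,\Big\|_q&\le Cq^4\sqrt{a(h+b)}.
\end{align*}
\end{lemma}

\begin{proof}
Let $z_\tau$ be one of $s_\tau$, $r_\tau r_\tau'\Lambda'(r_\tau'\theta)$ and $|r_\tau|^2\Lambda'(r_\tau'\theta)$. In each case $|z_\tau|\le1$ and $\sum_\tau\pi_\tau|z_\tau|^2\le h$. For $A\subset A'$, we have $\pi_{\tau\setminus A}\le\pi_{\tau\setminus A'}$, so Cauchy--Schwarz gives
\[
\Big|\sum_{\tau\supset A'}\pm\pi_{\tau\setminus A}z_\tau\Big|^2\le\kappa\sum_{\tau\supset A'}\pi_{\tau\setminus A}|z_\tau|^2,
\]
with $\kappa=b$ if $|A'|\ge1$, and $\kappa=a$ if $|A'|\ge2$. Use \eqref{e:exp}, with $A'=A$ for the sums over all patterns and $A'=A\cup\{e\}$ for block $e$ of the stacked arrays. Each of the six quantities is then the norm of a vector polynomial $Q=\sum_{|A|\le4}Q_A\xi_A$ with
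\begin{equation}\label{e:QA}
|Q_A|^2\le4\kappa\sum_{\tau\supset A}\pi_{\tau\setminus A}|z_\tau|^2 .
\end{equation}
For the first four, $\kappa=b$, because $S$ and $\hat H-H$ have no constant term. For the last two, $\kappa=a$, because all terms with $|A'|\le1$ vanish or have been subtracted.

It suffices to treat even integers $q$. Let $\xi^\circ$ be an independent copy of $\xi$. Since $Q$ is multilinear, $Q(\xi)=\E[Q(\xi-\xi^\circ)\mid\xi]$. The variables $\xi_e-\xi_e^\circ$ are distributed as independent random signs times independent Bernoulli$(2w_e)$ variables $\zeta_e$. Bonami's inequality states that $\|f\|_q\le(q-1)^2\|f\|_2$ for a real polynomial $f$ of degree at most four in random signs (O'Donnell, 2014, Theorem 9.21). It extends to vectors by Minkowski's inequality in $L^{q/2}$. With Jensen's inequality, this gives
\[
\|Q\|_q^2\le q^4\|U\|_{q/2},\qquad U=\sum_A|Q_A|^2\zeta_A,\qquad \zeta_A=\prod_{e\in A}\zeta_e .
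\]
Since $w_e\le\min\{F_e,1-F_e\}$, \eqref{e:QA} implies that for every set $B$ of dyads,
\[
\sum_{A\supset B}|Q_A|^2\prod_{e\in A\setminus B}2w_e\le C\kappa\sum_{\tau\supset B}\pi_{\tau\setminus B}|z_\tau|^2\le C\kappa(h+b).
\]
Let $E$ be a set of at most $4m$ dyads. Sorting the terms of $U$ by $B=A\cap E$, for which there are at most $(4m+1)^4$ choices, shows that $\E[U\zeta_E]\le C(4m+1)^4\kappa(h+b)\E\zeta_E$. The power $U^m$ is a nonnegative combination of such $\zeta_E$. Hence $\E U^{m+1}\le C(4m+1)^4\kappa(h+b)\E U^m$, and by induction $\|U\|_{q/2}\le Cq^4\kappa(h+b)$.
\end{proof}

\begin{lemma}\label{l:lin}
There is $c>0$ with the following property. If $q\ge2$ and $q^8N^{-1/2}\le c$, then with probability at least $1-C\exp(-q)$, the estimator exists and, for every $d$,
\[
|T-L|\le Cq^9N^{-1/2},\qquad |(\hat X_e-X_e)|+|\hat\sigma_d/\sigma_d-1|\le Cq^8N^{-1/2}\le\tfrac12 .
\]
\end{lemma}

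\begin{proof}
By Lemma \ref{l:basic}, $b/h\le4/N\le1$. Put $\beta=q^4\sqrt{bh}$, so that $\beta/h\le2q^4N^{-1/2}$ is small. By Lemma \ref{l:mom} and Markov's inequality, outside an event of probability $2\exp(-q)$, the first four quantities in that lemma are at most $C\beta$, and the last two are at most $Cq^4\sqrt{ah}$. Since $|X_e|\le N^{-1/2}$ and $\sum_e\E X_e^2=1$, Bernstein's inequality gives $|L|\le Cq$ and $|\sum_eX_e^2-1|\le CqN^{-1/2}$ for all $d$, outside an event of probability $C\exp(-q)$. I work outside these events.

The inequality $|\Lambda''|\le\Lambda'$ implies
\begin{equation}\label{e:sc}
\exp(-|\Delta|)\le\Lambda'(r_\tau'(\theta+\Delta))/\Lambda'(r_\tau'\theta)\le\exp(|\Delta|).
\end{equation}
We have $\lmin(\hat H)\ge c_0h/2$. So the objective is strictly concave, and for $|\Delta|\le1$,
\[
\Delta'S(\theta+\Delta)\le C\beta|\Delta|-ch|\Delta|^2 .
\]
The right side is negative on a sphere of radius $C'\beta/h$. Thus the estimator exists, and $\Delta=\hat\theta-\theta$ satisfies $|\Delta|\le C\beta/h$.

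By \eqref{e:sc}, $\|\hat H(\theta+t\Delta)-H\|\le C\beta$ for $t\in[0,1]$. The first-order condition reads $S=\int_0^1\hat H(\theta+t\Delta)\,dt\,\Delta$. Hence $|H\Delta-S|\le C\beta^2/h=Cq^8b$. Since $\sigma_d\ge|u_d|\sqrt{N(b^2+ah)}$,
\begin{equation}\label{e:lin}
|\Delta_d/\sigma_d-L|\le C|u_d|\,(q^8b+q^4\sqrt{ah})/\sigma_d\le Cq^8N^{-1/2}.
\end{equation}

Again by \eqref{e:sc}, $|v_e(\hat\theta)-v_e|\le C|\Delta|t_e$. Therefore
\[
|(v_e(\hat\theta))|\le C\beta,\qquad |(v_e(\hat\theta)-\psi_e\xi_e)|\le C(q^8b+q^4\sqrt{ah}).
\]
The $d$th column $\hat u_d$ of $\hat H(\hat\theta)^{-1}$ satisfies $\hat u_d-u_d=\hat H(\hat\theta)^{-1}(H-\hat H(\hat\theta))u_d$, so $|\hat u_d-u_d|\le C|u_d|\beta/h$. As $\hat z_{e,d}=\hat u_d'v_e(\hat\theta)$, these bounds give
\[
|(\hat z_{e,d}/\sigma_d-X_e)|\le Cq^8N^{-1/2}.
\]
The array $(\hat z_{e,d}/\sigma_d)$ has norm $\hat\sigma_d/\sigma_d$, and the norm of $(X_e)$ is within $CqN^{-1/2}$ of one. This proves the second claim. The first follows from it, \eqref{e:lin} and $|L|\le Cq$.
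\end{proof}

\subsection{Neighboring Thresholds}

\begin{lemma}\label{l:near}
There is $c>0$ with the following property. Let $y,y'\in\Y$ have $N_y,N_{y'}\ge1$. Write $\mu=\mu_y$, and suppose that $\eta=|\Gamma(y)-\Gamma(y')|\le c\mu^{-17}$. Then $\sigma_{y,d}\ge c\mu^{-2}$, and
\[
|\theta_y-\theta_{y'}|\le C\mu^2\eta,\qquad
\max_e|\phi_e(y,d)-\phi_e(y',d)|\le C\mu^8\eta,\qquad
\E|G(y,d)-G(y',d)|^2\le C\eta .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{l:basic} and $b\ge2$, we have $\mu\ge1$, and $\nu\ge1$ and $h\ge1/2$ at both thresholds. By monotonicity, $\sum_e|F_e(y)-F_e(y')|=\eta$.

Call \emph{rare} the state, zero or one, whose expected count at $y$ is $\mu$. On the segment joining the probability vectors $F(y)$ and $F(y')$, its expected count is at most $2\mu$. A pattern is determined by its two dyads in the rare state. Give weight one to the dyads in a set $A$, and give every other dyad its probability of being in the rare state. Then $\pi_{\tau\setminus A}$ is at most the product of the weights of the two rare dyads of $\tau$. Hence
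\[
\sum_{\tau\supset A}\pi_{\tau\setminus A}\le(4+2\mu)^2
\]
along the segment, for every $A$, including $A=\emptyset$. In particular $M,h,b\le C\mu^2$ and $\|V\|\le C\mu^4$ at both thresholds, and $\sigma_{y,d}\ge|u_{y,d}|\ge1/h\ge c\mu^{-2}$. Differentiating along the segment, and applying the last display to $A\cup\{e\}$, gives
\begin{equation}\label{e:pert}
\sum_{\tau\supset A}|\pi_{\tau\setminus A,y}-\pi_{\tau\setminus A,y'}|\le C\mu^2\eta .
\end{equation}

Let $\bar S(\theta)=\sum_\tau\pi_{\tau,y}s_\tau(\theta)$ and $\Delta=\theta_{y'}-\theta_y$. The expected score vanishes at the true value at each threshold. So $\bar S(\theta_y)=0$ and, by \eqref{e:pert}, $|\bar S(\theta_{y'})|\le C\mu^2\eta$. By \eqref{e:sc},
\[
-\Delta'\bar S(\theta_{y'})\ge c_0h|\Delta|^2\int_0^1\exp(-t|\Delta|)\,dt=c_0h|\Delta|\,\{1-\exp(-|\Delta|)\}.
\]
Since $\mu^2\eta$ is small, $|\Delta|\le C\mu^2\eta$.

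The maps $s_\tau(\theta)$ and $r_\tau r_\tau'\Lambda'(r_\tau'\theta)$ are 1-Lipschitz. With \eqref{e:pert}, this shows that $H$ and each $\psi_e$ change by at most $C\mu^4\eta$ between $y$ and $y'$. The same bound holds for the unit vector $\bar u=u_d/|u_d|$, because $\|H^{-1}\|\le C$. Since $\sum_ew_e\le2\mu$ and $|\psi_e|\le C\mu^2$, the matrix $V$ changes by at most $C\mu^7\eta$. Thus $\bar u'\psi_e$ changes by at most $C\mu^6\eta$, and $\bar u'V\bar u$ by at most $C\mu^8\eta$. Now $\phi_e=\bar u'\psi_e/(\bar u'V\bar u)^{1/2}$, with $\bar u'V\bar u\ge1$ and $|\phi_e|\le1$. The bound for $\phi_e$ follows.

Finally, $\sum_e\operatorname{Var}(\xi_{e,y}-\xi_{e,y'})\le\eta$. The increment of $G$ has the same variance as that of $L$, which is at most $2\mu(C\mu^8\eta)^2+2\eta\le C\eta$.
\end{proof}

\subsection{Gaussian Comparison with Coordinate-Specific Penalties}

\begin{lemma}\label{l:gauss}
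Let $Z$ be a finite-dimensional centered Gaussian vector with unit variances. Let $\lambda_j\ge1$ satisfy $2\sum_j\exp(-\lambda_j)\le1$, and let $0<\eps\le1/2$. For a rectangle $R=\{z:\underline z_j\le z_j\le\overline z_j\ \forall j\}$, let $R^{\eps}$ be obtained by moving the $j$th pair of endpoints outward by $\eps/\lambda_j$, and $R^{-\eps}$ by moving them inward. The following hold for all $R$, with a universal constant $C$.
\begin{enumerate}
\item[(a)] $\Pr(Z\in R^\eps)-\Pr(Z\in R)\le C\eps$.
\item[(b)] Let $W$ be a sum of independent centered vectors $W_e$, with the same covariance as $Z$ and $|W_{ej}|\le\eps^4\lambda_j^{-6}$. Then $|\Pr(W\in R)-\Pr(Z\in R)|\le C\eps$.
\item[(c)] The conclusion of (b) also holds for a centered Gaussian vector $W$ that satisfies $|\E W_jW_k-\E Z_jZ_k|\le\eps^3\lambda_j^{-2}\lambda_k^{-2}$ for all $j,k$.
\end{enumerate}
\end{lemma}

\begin{proof}
After adjoining the negatives of all coordinates, we may take $R=\{z\le t\}$ and $\sum_j\exp(-\lambda_j)\le1$. Infinite entries of $t$ are handled by a limit.

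(a) Nazarov's inequality states that a centered Gaussian vector $Y\in\R^k$ with unit variances satisfies $\Pr(Y\le t+s)-\Pr(Y\le t)\le s(\sqrt{2\log k}+2)$ for every $t\in\R^k$ and scalar $s>0$ (Chernozhukov, Chetverikov and Kato, 2017a, Lemma A.1; 2017b). For $m\ge0$, the group $\{j:2^m\le\lambda_j<2^{m+1}\}$ has at most $\exp(2^{m+1})$ members. If $Z\in R^\eps\setminus R$, then the coordinates of some group satisfy $Z\le t+\eps2^{-m}$ but not $Z\le t$. The total probability is at most $\sum_m\eps2^{-m}(2^{m/2+1}+2)\le C\eps$.

(b) Fix a smooth nonincreasing function $\chi$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$. Put $\beta_j=2\lambda_j^2/\eps$, write $\tilde z=(\beta_jz_j)_j$, and define
\[
f(z)=\chi\Big(\log\sum_j\exp(z_j-\beta_jt_j-\lambda_j)\Big).
\]
Then $1\{z\in R\}\le f(\tilde z)\le1\{z\in R^\eps\}$. By (a), applied to $R$ and $R^{-\eps}$, it suffices to show that $|\E f(\tilde W)-\E f(\tilde Z)|\le C\eps$ for every $t$.

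Let $\omega_j(z)$ be the probability weights proportional to the summands in $f$. The first three directional derivatives of the logarithm are the joint cumulants of the directions under $\omega(z)$. The chain rule and H\"older's inequality give
\[
\sum_{j,k}|\partial_{jk}f|\le C,\qquad |\nabla^3f(z)[u,u,v]|\le C\sum_j\omega_j(z)(|u_j|^3+|v_j|^3).
\]
A shift of $z$ by at most one in each coordinate changes each $\omega_j$ by a factor of at most $\exp(2)$. Note that $|\tilde W_{ej}|\le1$.

Let $Y_s=\sqrt s\,\tilde W+\sqrt{1-s}\,\tilde Z$, with $W$ and $Z$ independent. Put $Y_s^e=Y_s-\sqrt s\,\tilde W_e$, and let $\tilde W_e^\circ$ be an independent copy of $\tilde W_e$. Gaussian integration by parts gives
\[
2\frac{d}{ds}\E f(Y_s)=\sum_e\E\big\{s^{-1/2}\nabla f(Y_s)[\tilde W_e]-\nabla^2f(Y_s)[\tilde W_e^\circ,\tilde W_e^\circ]\big\}.
\]
Expand both terms around $Y_s^e$, which is independent of $\tilde W_e$ and $\tilde W_e^\circ$. The first-order term has mean zero, and the second-order terms cancel. What remains is at most
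\[
C\sum_{e,j}\E\omega_j(Y_s^e)\,\E|\tilde W_{ej}|^3\le C\sum_j\E\omega_j(Y_s)\sum_e\E|\tilde W_{ej}|^3\le C\max_j\beta_j^3\eps^4\lambda_j^{-6}\le C\eps .
\]

(c) The same interpolation bounds the derivative by $C\max_{j,k}\beta_j\beta_k|\E W_jW_k-\E Z_jZ_k|\le C\eps$.
\end{proof}

\section{Proof of Theorem \ref{thm}}\label{app:thm}

Put $\eps=\delta_n^{1/8}$. We may assume that $\eps$ is below a small constant, since otherwise the claims are trivial. Steps 1--4 prove (i) and (ii) for finite $\Y$, with constants that do not depend on its size. Step 5 removes finiteness, and Step 6 proves (iii).

\step{Step 1. Cells.} For an integer $k\ge1$, the set $\{s:k\le\min(s,|\D|-s)<k+1\}$ is a union of at most two intervals of length at most one. Cut it into at most $2k^{20}$ intervals of length at most $k^{-20}$. Their nonempty preimages in $\Y$ under $\Gamma$ are the \emph{cells of level} $k$. The cells partition $\Y$, because $\mu_y\ge N_y\ge\eps^{-8}$.

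For a cell $J$ of level $k$, let $y_J$ and $y_J^+$ be its smallest and largest elements. Define
\[
N_J=\min_{y\in J}N_y,\quad \ell_J=\log(3+\min\{k,|\Y|\}),\quad \lambda_J=C_2\ell_J,\quad q_J=2\lambda_J+\log(1/\eps).
\]
There are at most $|\Y|$ cells, so
\[
\sum_J\exp(-\lambda_J)\le\sum_{k\ge1}2k^{20}(3+k)^{-C_2}+|\Y|(3+|\Y|)^{-C_2}\le\frac1{2p}
\]
for a suitable $C_2\ge1$ depending only on $p$. By \eqref{e:N} and Lemma \ref{l:basic}, $N_J\ge\eps^{-8}\ell_J^{20}$ and $k\ge N_J/2$. Consequently
\begin{equation}\label{e:small}
q_J^9N_J^{-1/2}+1/k\le C\eps^3/\lambda_J .
\end{equation}

\step{Step 2. A likely event.} Let $\mathcal E$ be the event on which the following hold for every cell $J$, where $k$ denotes its level.
\begin{enumerate}
\item The conclusions of Lemma \ref{l:lin} hold at $y_J$ and $y_J^+$, with $q=q_J$.
\item At most one outcome lies in $(y_J,y_J^+]$.
\item $\sum_e|\xi_{e,y_J}|\le k^2$.
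\item For all $d,d'$ and all cells $J'$ with $\lambda_{J'}\le\lambda_J$, the sum $\sum_eX_e(y_J,d)X_e(y_{J'},d')$ is within $Cq_JN_J^{-1/2}$ of its mean.
\end{enumerate}
Condition 1 fails for some cell with probability at most $C\sum_J\exp(-q_J)\le C\eps$. For a given cell, condition 2 fails with probability at most $k^{-40}$, by independence. Condition 3 fails with probability at most $\exp(4(k+1)-k^2)$, because $\E\exp|\xi_e|\le\exp(4w_e)$. All levels are at least $\eps^{-8}/2$, so these two bounds sum over the cells to at most $C\eps$.

In condition 4, the summands are bounded by $N_J^{-1/2}$, and their variances sum to at most $N_J^{-1}$. By Bernstein's inequality, each sum violates the condition with probability at most $2\exp(-q_J)\le2\eps\exp(-\lambda_J-\lambda_{J'})$. Hence $\Pr(\mathcal E)\ge1-C\eps$.

\step{Step 3. Oscillation within cells.} Work on $\mathcal E$, and let $y\in J$. By condition 2, the binarized network at $y$ equals that at one endpoint $y^*\in\{y_J,y_J^+\}$. So $\hat\theta_y$ exists, and $\hat\theta$, $\hat\sigma$ and $\hat X$ take the same values at $y$ and $y^*$. Lemma \ref{l:near} applies to any two points of $J$. Since $\hat\sigma_{y^*,d}\ge\sigma_{y^*,d}/2$, it gives $|T(y,d)-T(y^*,d)|\le Ck^{-16}$. With conditions 2 and 3, it also gives
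\[
\sum_e|X_e(y_J^+,d)-X_e(y_J,d)|\le Ck^{-12}k^2+N_J^{-1/2}(1+k^{-20})\le CN_J^{-1/2}.
\]
Combining these bounds with condition 1 and \eqref{e:small}, for small $\eps$ and all $y\in J$,
\begin{equation}\label{e:osc}
|T(y,d)-L(y_J,d)|\le\frac{\eps}{\lambda_J},\qquad |(\hat X_e(y,d)-X_e(y_J,d))|\le\frac{\eps}{\lambda_Jq_J}.
\end{equation}

Put $G^*(J,d)=\sum_eg_eX_e(y_J,d)$. The array $\hat X(y,d)$ takes at most two values on $J$. By \eqref{e:osc} and the normal tail bound, with $\Pr^*$-probability at least $1-4p\sum_J\exp(-q_J^2/2)\ge1-C\eps$,
\begin{equation}\label{e:osc2}
|\hat G(y,d)-G^*(J,d)|\le\eps/\lambda_J\quad\text{for all }J,\ y\in J,\ d\le p .
\end{equation}

By Lemma \ref{l:near}, the increments of $G(\cdot,d)$ on $J$ are dominated in $L^2$ by those of a Brownian motion on an interval of length $Ck^{-20}$. The Sudakov--Fernique inequality gives $\E\max_{y\in J}|G(y,d)-G(y_J,d)|\le Ck^{-10}$. By Gaussian concentration, this maximum exceeds $1/k$ with probability at most $C\exp(-k)$. Summing over cells and using \eqref{e:small}, with probability at least $1-C\eps$,
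\begin{equation}\label{e:osc3}
|G(y,d)-G(y_J,d)|\le\eps/\lambda_J\quad\text{for all }J,\ y\in J,\ d\le p .
\end{equation}

\step{Step 4. Comparison.} Given a band $R$, let $\bar R$ be the rectangle indexed by $(J,d)$ with endpoints $\max_{y\in J}\underline z(y,d)$ and $\min_{y\in J}\overline z(y,d)$. If a path $z$ is within $\eps/\lambda_J$ of a vector $z^\circ(J,d)$ on every cell, then
\[
z^\circ\in\bar R^{-\eps}\ \Longrightarrow\ z\in R\ \Longrightarrow\ z^\circ\in\bar R^{\eps}.
\]
Apply Lemma \ref{l:gauss} to $Z=(G(y_J,d))_{J,d}$, with penalty $\lambda_J$ for coordinate $(J,d)$. Part (b) applies to $(L(y_J,d))_{J,d}$ with $C\eps$ in place of $\eps$, because $|X_e(y_J,d)|\le\eps^4\ell_J^{-10}$. On $\mathcal E$, part (c) applies in the same way to $G^*$ under $\Pr^*$, by condition 4 and the bound $q_JN_J^{-1/2}\le C\eps^3\lambda_J^{-4}$. By part (a) and \eqref{e:osc}--\eqref{e:osc3}, each of $\Pr(T\in R)$, $\Pr(G\in R)$ and, on $\mathcal E$, $\Pr^*(\hat G\in R)$ is within $C\eps$ of $\Pr(Z\in\bar R)$. This proves (i) and (ii) for finite $\Y$.

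\step{Step 5. Arbitrary sets of thresholds.} The vectors $r_\tau$ span $\R^p$, and $r_\tau'\theta_y$ is a signed sum of four terms $\Lambda^{-1}(F_e(y))$. So $\theta_y$ is right-continuous on $\Y$, and hence so are $\phi_e$ and $G$. The binarized network is constant immediately to the right of each point, so $T$ and $\hat G$ are right-continuous as well.

Let $\Y^0$ consist of a countable dense subset of $\Y$ and the countably many points of $\Y$ that are isolated from the right. Membership in a band, existence of the estimator and positivity of the standard errors are all determined on $\Y^0$. Take finite sets increasing to $\Y^0$. Their error indices are at most $\delta_n$, and for each band the three probabilities converge along these sets. This gives (i). For (ii), use the event on which infinitely many of the corresponding events $\mathcal E$ occur. Its probability is at least $1-C\eps$.

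\step{Step 6. Coverage.} Let $\Psi$, $\Psi_T$ and $\hat\Psi$ be the distribution functions of the suprema of $|G|$, $|T|$ and $|\hat G|$ over $\Y\times\mathcal I$, the last under $\Pr^*$. For $\eps'=C\eps$, we have $|\Psi_T-\Psi|\le\eps'$ and, on the event in (ii), $|\hat\Psi-\Psi|\le\eps'$. On that event $\hat\Psi$ is continuous, being the law of a maximum of finitely many absolute standard normal variables. So the jumps of $\Psi$ are at most $2\eps'$.

On the same event, $\hat c$ lies between the $(1-\alpha-\eps')$ and $(1-\alpha+\eps')$ quantiles of $\Psi$. At these two nonrandom points, $\Psi_T$ is within $4\eps'$ of $1-\alpha$. If one of the two levels falls outside $(0,1)$, the corresponding inequality for the coverage is trivial. This proves (iii). \qed

\section{Proofs for Finitely Many Thresholds}\label{app:finite}

\subsection{Proof of Corollary \ref{c:finite}}

Here $\delta_n\to0$. Along any subsequence on which $P$ converges to some $P_\infty$, Theorem \ref{thm}(i) gives $T\to N(0,P_\infty)$ in law. Conditions 1 and 4 of $\mathcal E$ and \eqref{e:osc} give $\hat P-P\to0$ in probability. The first claim follows, since every subsequence has such a further subsequence.

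Let $\Sigma$ be the diagonal matrix of the $\sigma_{y,d}$, and put $A=(\mathsf R\Sigma P\Sigma\mathsf R')^{-1/2}\mathsf R\Sigma$. Then $APA'=I$, so $A$ is bounded when $\lmin(P)$ is bounded below. Lemma \ref{l:lin}, with $q\to\infty$ slowly, gives $\hat\sigma_{y,d}/\sigma_{y,d}\to1$ in probability. Along subsequences on which $A$ and $P$ converge, $A\Sigma^{-1}(\hat\theta-\theta)\to N(0,I)$ in law, and $A\Sigma^{-1}\hat\Omega\Sigma^{-1}A'\to I$ in probability. Both remaining claims follow. \qed

\subsection{Proof of Proposition \ref{p:source}}

The covariates are now on their original scale. Lemmas \ref{l:basic} and \ref{l:mom} do not use Assumption \ref{a:rank}, apart from the definition of $\phi_e$. By (S1), $\bar r=O_p(n^{1/3})$ and $h=O_p(n^4)$. There are $O(n^5)$ deleted products in (S3), each bounded by $|r_\tau||r_{\tau'}|$ at every parameter value. Their sum is therefore $O_p(n^5)$, uniformly in the parameters. Lemma \ref{l:mom} with $q=2$, after rescaling, gives
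\begin{equation}\label{e:n5}
|(v_e-\psi_e\xi_e)|^2=O_p\big(a(h+\bar r^2b)\big)=O_p(n^5).
\end{equation}
Hence $|\tr\Upsilon(y,y)|=O_p(\tr V_y+n^5)$.

\step{Part (i).} Fix $y$, and write $\bar p=\bar p_{n,y}$. Let $K$ be the $n\times n$ matrix with entries $\sqrt{w_{ij}}$ and zero diagonal, and put $Q=\tr\{(KK')^2\}$. We have $\pi_\tau\pi_{\bar\tau}=\prod_{e\in\tau}w_e$. In the expansion of $Q$, the terms with a repeated sender or receiver contribute at most $2n^3$. Each quadruple contributes $4\sqrt{\pi_\tau\pi_{\bar\tau}}\le2(\pi_\tau+\pi_{\bar\tau})$. Thus $Q\le2M+2n^3=O_p(n^4\bar p)$, by (S2).

By Lemma \ref{l:basic}, a quadruple containing $e$ contributes $\pm\pi_\tau s_\tau/w_e$ to $\psi_e$. Moreover $|\pi_\tau s_\tau|=|r_\tau|\pi_\tau\pi_{\bar\tau}/(\pi_\tau+\pi_{\bar\tau})\le|r_\tau|\sqrt{\pi_\tau\pi_{\bar\tau}}$. For $t>0$, let $Z$ have entries $|x_{ij}|1\{|x_{ij}|>t\}$ and zero diagonal. Then $|r_\tau|\le4t+\sum_{e\in\tau}Z_e$, and so
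\[
\sqrt{w_{ij}}\,|\psi_{ij}|\le(4t+Z_{ij})(KK'K)_{ij}+(ZK'K+KZ'K+KK'Z)_{ij}.
\]
In terms of singular values, $|KK'K|\le Q^{3/4}$ and $\|K\|\le\min\{n,Q^{1/4}\}$. Every entry of $KK'K$ is at most $n\|K\|$, because the rows and columns of $K$ have norm at most $\sqrt n$. Therefore
\[
\sqrt{\tr V}\le4tQ^{3/4}+4nQ^{1/4}|Z| .
\]
By (S1), $\E|Z|^2\le Cn^2t^{-4}$. Taking $t=\bar p^{-1/6}$ gives $\tr V=O_p(n^6\bar p^{7/6})$. Thus
\[
\frac{|\tr\Upsilon(y,y)|}{n^6\bar p}=O_p\Big(\bar p^{1/6}+\frac1{n\bar p}\Big).
\]
This contradicts (S3) along any subsequence on which $\bar p\to0$.

\step{Part (ii).} Only $O(n^7)$ pairs of quadruples share a node, so $H_y-\E H_y=O_p(n^{7/2})$. By (S2) and part (i), all eigenvalues of $H_y$ have exact order $n^4$ with probability approaching one. This gives Assumption \ref{a:rank}, and $\tr V_y\le4bh\le Cn^6$.

Given the covariates, the entries of $\sum_e\psi_{e,y}\psi_{e,y'}'\xi_{e,y}\xi_{e,y'}$ have variance at most $\bar r^2b_{y'}^2\tr V_y=o_p(n^{12})$. Together with \eqref{e:n5}, this shows that $\Upsilon/16$ is within $o_p(n^6)$ of the covariance matrix of the stacked projections $\sum_e\psi_{e,y}\xi_{e,y}$. By (S3) and part (i), all eigenvalues of that matrix have exact order $n^6$ with probability approaching one. So $\lmin(P)$ is bounded below, and
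\[
N_y^{-1}=O_p\big((n^{14/3}+n^5)/n^6\big)=O_p(n^{-1}).
\]
Finally, the eigenvalues of $\hat\Omega$ have order $n^{-2}$, while the deleted products change it by $O_p(n^{5-8})$. They do not affect the limits. \qed

\section{Proofs of Section \ref{s:sparse}}\label{app:sparse}

\subsection{Proof of Proposition \ref{p:N}}

Put $W=\sum_ew_e$. For a unit vector $u$, Lemma \ref{l:basic} and Cauchy--Schwarz give $(u'Hu)^2\le u'Vu\sum_ew_e(u'x_e)^2$. Under Assumption \ref{a:reg}, it follows that
\begin{equation}\label{e:CR}
\nu\ge\frac{cM^2}{W},\qquad N\ge\frac{cM^2}{W(b^2+aM)}.
\end{equation}

\step{Part (i).} For integers $u$ and $v$, let $A_u$ be the number of nodes with $\lfloor\alpha_i\rfloor=u$, and $B_v$ the number with $\lfloor-\gamma_j\rfloor=v$. A dyad from bin $u$ to bin $v$ has its logit index within a constant of $u-v$. So $W\le C\sum_{u,v}m_{uv}$, where $m_{uv}=A_uB_v\exp(-|u-v|)$.

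The terms with $A_u\le3$ or $B_v\le3$ contribute at most $Cn$. Let $\sum'$ run over the other pairs. Each of these pairs supports at least $\binom{A_u}2\binom{B_v-2}2\ge cA_u^2B_v^2$ quadruples, and each such quadruple is informative with probability at least $c\exp(-2|u-v|)$. Hence $\sum'm_{uv}^2\le CM$. Also $\sum m_{uv}^{1/2}\le\sum(A_u+B_v)\exp(-|u-v|/2)\le Cn$. H\"older's inequality gives
\[
{\sum}'m_{uv}\le\Big({\sum}'m_{uv}^2\Big)^{1/3}\Big(\sum m_{uv}^{1/2}\Big)^{2/3}\le CM^{1/3}n^{2/3}.
\]
Since $M\asymp n^4p_{n,y}\ge n^{14/5}$, we obtain $W\le CM^{1/3}n^{2/3}$. Substituting this, $b\le2n^2$ and $a\le2n$ in \eqref{e:CR} yields
\[
N\ge c\min\{M^{5/3}n^{-14/3},\,M^{2/3}n^{-5/3}\}\ge c\min\{(n^{6/5}p_{n,y})^{5/3},\,n^{1/5}\}.
\]

\step{Part (ii).} By symmetry, take $\rho_e=F_e$. Then $c_1\Gamma\le W\le\mu\le\Gamma$. Each pair of dyads without a common node is the set $\tau^1$ of exactly one pattern. Therefore
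\[
\tfrac12c_1^2\,\Gamma(\Gamma-2D)\le M\le\Gamma^2,
\]
and so $M\asymp\mu^2$.

If $A=\{(i,j),(i,k)\}$, then $\sum_{\tau\supset A}\pi_{\tau\setminus A}\le\sum_l(\rho_{lj}+\rho_{lk})\le2D$. The same holds for two dyads with a common receiver. Any other set of two or more dyads lies in at most two patterns. So $a\le2+2D\le\mu$.

For a single dyad $e$, the patterns with $e\in\tau^1$ contribute at most $\Gamma$ to $\sum_{\tau\ni e}\pi_{\tau\setminus e}$. If $e\in\tau^0$, then \eqref{e:odds} gives $\pi_{\tau\setminus e}\le\pi_\tau/c_1\le C\pi_{\bar\tau}\le C\pi_{\bar\tau\setminus e}$, where $e\in\bar\tau^1$. Hence $b\le C\mu$.

Now \eqref{e:CR} gives $N\ge c\mu/(1+D)$ and $\nu\ge c\mu^3$, while $\tr V\le4bh\le C\mu^3$. The eigenvalues of $H$ have order $\mu^2$, so $\sigma_d^2\asymp\mu^{-1}$. \qed

\subsection{Proof of Theorem \ref{t:65}}

Part (i) follows from Proposition \ref{p:N}(i) and $\mu_y\le n^2$. For part (ii), I combine many small dense blocks, which supply the informative quadruples, with one large component whose score depends on a few unlikely links.

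\step{The design.} Take $\theta=0$, a binary outcome and the threshold $y=0$. Fix $\kappa\in(0,1)$, and set
\[
k=\lfloor n/8\rfloor,\qquad m=2\lfloor k^{3/5}/2\rfloor,\qquad B=\lfloor\kappa k^{2/5}\rfloor,\qquad \rho=k^{-2/3}.
\]
Form $B+1$ components on disjoint sets of nodes. Each of the first $B$, the blocks, has $m$ senders and $m$ other nodes as receivers, all with base effect zero. Within a block, $x_{ij}=1$ exactly when $i$ is in the first half of the senders and $j$ is in the first half of the receivers.

The last component has disjoint sender groups $S_1,S_2$ and receiver groups $R_1,R_2$, each of size $k$. Their base effects are $\log\rho$, $-\log\rho$, $0$ and $2\log\rho$, respectively. The odds of a one are then
\[
\begin{array}{c|cc} & R_1&R_2\\\hline S_1&\rho&\rho^3\\ S_2&\rho^{-1}&\rho\end{array}
\]
Set $x_{ij}=1$ on $S_1\times R_2$. All remaining covariate values are zero.

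Give the senders and receivers of component $c$ the label $c$. Give every other sender role or receiver role its own distinct integer label. Add $n$ times the label to each sender effect, and subtract $n$ times the label from each receiver effect. For large $n$, a dyad with unequal labels is a one exactly when the sender's label is the larger, except with probability at most $\exp(-n/2)$. If no such exception occurs, the four labels of an informative quadruple satisfy a cycle of weak inequalities, and so are equal. Quadruples outside the components thus have exponentially small total probability of being informative, and I disregard them. Within components, $|r_\tau|\le1$.

\step{The assumptions.} The blocks contribute $B\binom m2^2/8\asymp k^{14/5}$ to $M$. Asymptotically, one quarter of their quadruples have $|r_\tau|=1$. In the last component, $\pi_\tau=\prod_{e\in\tau}\sqrt{w_e}\le\rho^2$, so its contribution is $O(k^{8/3})=o(k^{14/5})$. Hence $p_{n,y}\asymp n^{-6/5}$ and $H/M\to1/16$, and Assumption \ref{a:reg} holds for large $n$.

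\step{The score.} Let $E$ be the event that $S_1\times R_2$ contains no one. Then $\Pr(E)=(1+k^{-2})^{-k^2}\to\exp(-1)$. Let $U$ count the tuples $(i,l,j,j')\in S_1\times S_2\times R_1\times R_2$ with $\tilde y_{ij}=\tilde y_{lj'}=1$ and $\tilde y_{lj}=0$. Let $U_e$ count those whose quadruple contains $e$. We have $\E U\sim k^4\rho^3=k^2$. Separating pairs of quadruples that share one, two or four dyads gives
\[
\operatorname{Var}U\le\E\sum_eU_e^2\le Ck^4\rho^3(k^2\rho^2+k\rho+1)=o(k^4).
\]
On $E$, these tuples are exactly the informative quadruples of the last component that have $r_\tau\ne0$, and all of them have $r_\tau=-1$. So this component contributes $-U/2=-k^2/2+o_p(k^2)$ to $S(0)$. At every $\theta$, it contributes at most $\sum_eU_e^2=o_p(k^4)$ to $\sum_ev_e(\theta)^2$.

A block has at most $m^4/4$ quadruples, and each shares a dyad with at most $4m^2$ quadruples. The blocks' contribution to $S(0)$ thus has mean zero and variance at most $Bm^6\le\kappa k^4$. It exceeds $k^2/8$ in absolute value with probability at most $64\kappa$. Their contribution to $\sum_ev_e(\theta)^2$ is always at most $Bm^6$. By the law of large numbers over the independent blocks, $\hat H(0)\ge c\kappa k^{14/5}$ with probability approaching one.

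Hence, with probability at least $\exp(-1)-64\kappa-o(1)$,
\[
k^2/4\le|S(0)|\le k^2,\qquad \sup_\theta\sum_ev_e(\theta)^2\le2\kappa k^4,\qquad \hat H(0)\ge c\kappa k^{14/5}.
\]
On this event, \eqref{e:sc} shows that the estimator exists, that $\hat\theta=O(k^{-4/5})$, and that $|\hat H(\hat\theta)\hat\theta|=(1+o(1))|S(0)|$. Since $\hat H(\hat\theta)\hat\sigma\le\sqrt{2\kappa}\,k^2$, we obtain $|\hat\theta|>\hat\sigma/(6\sqrt\kappa)$ for large $n$. Choose $\kappa$ so small that $6z\sqrt\kappa\le1$ and $\exp(-1)-64\kappa\ge1/3$. \qed

\subsection{Proof of Theorem \ref{t:tail}}

If $\inf_y\mu_y\to\infty$, then Proposition \ref{p:N}(ii) eventually applies at every threshold, and gives $N_y\ge c\mu_y^\kappa$. Hence
\[
\delta_n\le C\sup_{y\in\Y}\mu_y^{-\kappa}\log^{20}(3+\mu_y)\to0 .
\]
Otherwise, along a subsequence, there are thresholds with $\mu_y\le C$. At these thresholds $\sum_e\rho_e\le\sum_ew_e/c_1\le C/c_1$. With probability at least $\prod_e(1-\rho_e)\ge\exp(-C/c_1^2)$, all binarized outcomes are equal. No quadruple is then informative, and the objective is constant. \qed

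\end{document}
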